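\documentclass[letterpaper,10pt,journal,onecolumn,final]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Xf}{X_{\mathrm{fix}}}
\newcommand{\Zf}{Z_{\mathrm{fix}}}
\newcommand{\Lf}{L_{\mathrm{fix}}}
\newcommand{\LS}{L_{\cS}}
\newcommand{\LR}{L_{\cR}}
\newcommand{\ns}[1]{\|#1\|_S}
\newcommand{\nf}[1]{\|#1\|_F}
\newcommand{\fin}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Timescale Separation\\ From a Single Scalar Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

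\begin{document}
\maketitle

\begin{abstract}
Timescale separation deduces the convergence of a slow--fast interconnection
from that of its two parts. Carnevale, Bastianello, Schenato, Notarstefano, and
Carli recently proved such a result for deterministic and stochastic fixed-point
iterations, with an explicit bound on the timescale parameter. Their proof
builds a comparison system and applies an $M$-matrix criterion to it. In this
paper, we give a simpler proof: one three-step estimate shows that a weighted
sum of the slow and fast errors contracts at each iteration. The estimate covers
the contractive, averaged, and stochastic cases on the whole original range of
the parameter, and it involves no matrices. In the averaged case, it also
removes the Lipschitz constant of the reduced operator from the bound. For
convex feedback optimization with the standard step size, this multiplies the
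bound by at least the condition number.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Timescale separation concerns interconnections such as
\begin{subequations}\label{eq:system}
\begin{align}
  x_{t+1} &= x_t + \delta\,\cS(x_t,z_t,r_t)\\
  z_{t+1} &= \cF(x_t,z_t,r_t),
\end{align}
\end{subequations}
in which the parameter $\delta>0$ sets the speed of the \emph{slow} state
$x_t\in\R^n$ relative to the \emph{fast} state $z_t\in\R^m$, and $r_t$ is a
random input, possibly constant. One assumes that the fast state settles when
the slow one is held fixed, and that the slow state would converge if the fast
one settled instantly. The task is to find values of $\delta$ for
which~\eqref{eq:system} itself converges.

In continuous time, the classical tool for this task is a weighted sum of
Lyapunov functions of the two parts~\cite{saberi,kokotovic}, and bounds in terms
of contraction rates are given in~\cite{cothren}. In discrete time, Lyapunov
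functions can be combined through small-gain theorems~\cite{laila}. On the side
of operator theory, averagedness and metric subregularity are known to give
linear convergence of a single fixed-point iteration, whether
deterministic~\cite{bnp,ltt} or random~\cite{hls}.

Carnevale, Bastianello, Schenato, Notarstefano, and Carli~\cite{source} joined
these two lines of work. They proved that~\eqref{eq:system} converges linearly
whenever
\begin{align}\label{eq:original}
  0<\delta<\min\left\{\frac{c_S(1-c_F)}{\Lf\LS(c_S+\LR)},\,1\right\},
\end{align}
with the contraction and Lipschitz constants recalled below. Their result has
four versions~\cite[Thms.~1--3, Cor.~1]{source}, since the reduced operator may
be contractive or averaged and the system may be deterministic or stochastic.
Their proof, the only earlier one we know, derives a recursion for each of the
two errors and collects the coefficients in a nonnegative matrix. A
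characterization of $M$-matrices by principal minors~\cite{plemmons} shows that
this matrix is Schur, and the decay of its powers gives the rate.

This paper proves all four versions with one scalar estimate. The idea is that
both errors, and hence any weighted sum of them, are Lipschitz in the slow
state. We can therefore replace the true slow step by the reduced step in both
errors at once, at a cost of order $\delta$ times the fast error. After this
replacement the slow update no longer depends on $z_t$, and the hypotheses on
the two parts apply as they stand. The comparison system, the $M$-matrix
criterion, and the passage from spectral radius to matrix powers all disappear.
The argument has two by-products. First, the rate and the transient constant
have closed forms. Second, in the averaged case $\LR$ can be replaced
in~\eqref{eq:original} by the reciprocal of the subregularity constant, which
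can be much smaller.

Apart from~\cite{source}, whose setting and elementary norm estimates we use,
the closest work is that of Zanelli, Tran-Dinh, and Diehl~\cite{zanelli} on
inexact model predictive control. They use Lipschitz continuity of a slow
Lyapunov function to compare the true step with the ideal one, derive a positive
$2\times2$ comparison system, and extract a weighted-sum Lyapunov function from
it. Thus neither the weighted sum nor the comparison with an ideal step
originates here. What we add is to apply the comparison to the sum itself, and
to bound the length of the reduced step by the progress that the step makes. The
latter is an inequality of the kind introduced by Caristi~\cite{caristi}.

Section~\ref{sec:setup} fixes the setting. Sections~\ref{sec:contractive}
and~\ref{sec:averaged} state the contractive and averaged results, each in
deterministic and stochastic form. Section~\ref{sec:feedback} turns to feedback
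optimization, and Section~\ref{sec:conclusions} concludes. The main argument is
in Appendix~\ref{app:main}, and Appendices~\ref{app:lemma}
and~\ref{app:averaged} show that it applies to averaged operators.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm. We fix norms $\ns{\cdot}$ on $\R^n$
and $\nf{\cdot}$ on $\R^m$, both induced by inner products, and write $d_S$ and
$d_F$ for the corresponding distances from a point to a set. Distances to
nonempty closed sets are attained, since the dimensions are finite.

\section{Standing Assumptions and Problem Formulation}
\label{sec:setup}

The inputs $r_t$ are i.i.d.\ with values in $\cD\subseteq\R^p$, and the maps
$\cS$ and $\cF$ are Borel measurable. Inside an expectation, $r$ has the law of
$r_0$. The \emph{deterministic} case is the one in which $\cD$ is a single
point, so that $r$ and $\E$ can be erased everywhere.

The first assumption specifies where the trajectories live.

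\begin{assumption}[Invariance]\label{ass:invariance}
The sets $X\subseteq\R^n$ and $Z\subseteq\R^m$ are nonempty and closed. If
$(x,z,r)\in X\times Z\times\cD$ and $\delta\in[0,1]$, then
$x+\delta\cS(x,z,r)\in X$ and $\cF(x,z,r)\in Z$. \fin
\end{assumption}

The second says that the fast state approaches a target set, and that this set
moves in a Lipschitz way with the slow state.

\begin{assumption}[Fast operator]\label{ass:fast}
To each $x\in X$ corresponds a nonempty closed set $\Zf(x)\subseteq Z$. For some
$\Lf>0$ and $c_F\in(0,1)$,
\begin{subequations}
\begin{align}
  d_F(\bar z,\Zf(x')) &\le \Lf\ns{x-x'} \label{eq:moving}\\
  \E[d_F(\cF(x,z,r),\Zf(x))] &\le c_F\,d_F(z,\Zf(x)), \label{eq:fast}
\end{align}
\end{subequations}
whenever $x,x'\in X$, $\bar z\in\Zf(x)$, and $z\in Z$. \fin
\end{assumption}

The third describes the slow operator on the target set and away from it.

\begin{assumption}[Slow operator]\label{ass:slow}
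For some map $\cR:X\times\cD\to\R^n$ and some $\LS>0$,
\begin{align}\label{eq:slow}
  \cS(x,\bar z,r)=\cR(x,r),\qquad
  \ns{\cS(x,z,r)-\cS(x,z',r)}\le\LS\nf{z-z'},
\end{align}
whenever $x\in X$, $\bar z\in\Zf(x)$, $z,z'\in Z$, and $r\in\cD$. \fin
\end{assumption}

We call $x\mapsto x+\cR(x,r)$ the \emph{reduced} operator and write
\begin{align*}
  \Xf:=\{x\in X\mid \cR(x,r)=0\text{ for all }r\in\cD\}
\end{align*}
for its set of fixed points. Assumption~\ref{ass:invariance}, applied at a point
of $\Zf(x)$, shows that
\begin{align}\label{eq:reduced_invariance}
  x+\delta\cR(x,r)\in X\qquad\text{for all }x\in X,\ r\in\cD,\ \delta\in[0,1].
\end{align}
We list the last assumption separately, because the averaged case can do without
it.

\begin{assumption}[Lipschitz reduced operator]\label{ass:lipschitz}
For some $\LR>0$, we have $\ns{\cR(x,r)-\cR(x',r)}\le\LR\ns{x-x'}$ whenever
$x,x'\in X$ and $r\in\cD$. \fin
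\end{assumption}

Assumptions~\ref{ass:invariance}--\ref{ass:lipschitz} regroup Assumptions~8--12
of~\cite{source}, or Assumptions~1--5 there in the deterministic case. We have
left out the requirement that $\cF$ fix each point of $\Zf(x)$, which is not
needed.

We say that~\eqref{eq:system} \emph{converges linearly} if there are $C>0$ and
$\rho\in(0,1)$ such that
\begin{align}\label{eq:goal}
  \left\|\begin{bmatrix}
    \E[d_S(x_t,\Xf)]\\ \E[d_F(z_t,\Zf(x_t))]
  \end{bmatrix}\right\|
  \le C\rho^t
  \left\|\begin{bmatrix}
    d_S(x_0,\Xf)\\ d_F(z_0,\Zf(x_0))
  \end{bmatrix}\right\|
\end{align}
for all $(x_0,z_0)\in X\times Z$ and $t\in\N$. In that case the sum over $t$ of
the two distances has finite expectation, so both distances also tend to zero
almost surely. All our bounds on $\delta$ are values of the decreasing function
\begin{align}\label{eq:threshold}
  \bar\delta(\lambda):=\frac{c_S(1-c_F)}{\Lf\LS(c_S+\lambda)},\qquad\lambda>0,
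\end{align}
where $c_S$ is the contraction margin of the reduced operator, specified in each
of the next two sections.

\section{Deterministic and Stochastic Framework: Contractive Case}
\label{sec:contractive}

We start with a reduced operator that contracts toward a single point.

\begin{assumption}[Contractive reduced operator]\label{ass:contractive}
We have $\Xf=\{x_\star\}$ and, for some $c_S\in(0,1)$,
\begin{align*}
  \E[\ns{x+\cR(x,r)-x_\star}]\le(1-c_S)\ns{x-x_\star}
\end{align*}
whenever $x\in X$. \fin
\end{assumption}

This is the hypothesis of~\cite[Cor.~1]{source}. It is implied by the
deterministic hypothesis of~\cite[Thm.~1]{source}, which asks that
$x\mapsto x+\cR(x)$ be $(1-c_S)$-Lipschitz on $X$. Indeed, this map sends $X$
into itself by~\eqref{eq:reduced_invariance}, so it has exactly one fixed point
by Banach's theorem. The next theorem therefore contains both results.

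\begin{theorem}[Timescale separation, contractive case]\label{th:contractive}
Under Assumptions~\ref{ass:invariance}--\ref{ass:contractive},
system~\eqref{eq:system} converges linearly for every
$\delta\in(0,\min\{\bar\delta(\LR),1\})$. \fin
\end{theorem}

Theorem~\ref{th:contractive} is proved in Appendix~\ref{app:main}.

\section{Deterministic and Stochastic Framework: Averaged Case}
\label{sec:averaged}

We now allow a whole set of fixed points, under the hypothesis
of~\cite[Thms.~2 and~3]{source}.

\begin{assumption}[Averaged and metrically subregular reduced operator]
\label{ass:averaged}
The reduced operator has a nonempty closed fixed-point set $\Xf$. For some
$\alpha\in(0,1)$ and $\mu\ge1$,
\begin{subequations}
\begin{align}
  \ns{x+\tfrac1\alpha\cR(x,r)-x'-\tfrac1\alpha\cR(x',r)} &\le \ns{x-x'}
  \label{eq:nonexpansive}\\
  d_S(x,\Xf) &\le \mu\,\E[\ns{\cR(x,r)}], \label{eq:subregular}
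\end{align}
\end{subequations}
whenever $x,x'\in X$ and $r\in\cD$. \fin
\end{assumption}

As in~\cite{source}, we set
\begin{align}\label{eq:cS}
  c_S:=1-\sqrt{1-\frac{1-\alpha}{\alpha\mu^2}}\in(0,1].
\end{align}
This definition presupposes $\alpha\mu^2\ge1-\alpha$, which is automatic unless
$X=\Xf$ (see Appendix~\ref{app:lemma}). The following lemma says that a reduced
step approaches $\Xf$ by a fixed fraction of its own length. It is the only
place where an inner product is used in proving the two theorems.

\begin{lemma}[Progress of a reduced step]\label{lem:progress}
Under Assumption~\ref{ass:averaged}, if $x\in X$ and $\bar x$ is a point of
$\Xf$ nearest to $x$, then
\begin{align*}
  \E[\ns{x+\cR(x,r)-\bar x}]\le\ns{x-\bar x}-c_S\,\mu\,\E[\ns{\cR(x,r)}],
\end{align*}
with $c_S$ given by~\eqref{eq:cS}. \fin
\end{lemma}

Lemma~\ref{lem:progress} is proved in Appendix~\ref{app:lemma}. It allows us to
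reuse the proof of Theorem~\ref{th:contractive} unchanged.

\begin{theorem}[Timescale separation, averaged case]\label{th:averaged}
Suppose that Assumptions~\ref{ass:invariance}--\ref{ass:slow}
and~\ref{ass:averaged} hold, and define $c_S$ by~\eqref{eq:cS}.
\begin{enumerate}
\item[(i)] System~\eqref{eq:system} converges linearly for every
$\delta\in(0,\min\{\bar\delta(1/\mu),1\})$.
\item[(ii)] If Assumption~\ref{ass:lipschitz} also holds,
then~\eqref{eq:system} converges linearly for every
$\delta\in(0,\min\{\bar\delta(\LR),1\})$. Moreover,
$\bar\delta(\LR)\le\bar\delta(1/\mu)$ whenever $X\ne\Xf$. \fin
\end{enumerate}
\end{theorem}

Theorem~\ref{th:averaged} is proved in Appendix~\ref{app:averaged}.

\begin{remark}[Comparison of the bounds]
The convergence claim in (ii) is~\cite[Thms.~2 and~3]{source}. The bound in (i)
is strictly larger when $\mu\LR>1$. The additional values of $\delta$ cannot be
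reached through the comparison matrix of~\cite[App.~A]{source}, which for
$\delta\in(0,1)$ is Schur only if $\delta<\bar\delta(\LR)$.
\end{remark}

\section{Application to Convex Feedback Optimization}
\label{sec:feedback}

To measure the gain in Theorem~\ref{th:averaged}(i), we return to the closed
loop of~\cite[Sec.~VI]{source},
\begin{subequations}\label{eq:loop}
\begin{align}
  u_{t+1}&=u_t-\delta\gamma\nabla z_{\mathrm{ss}}(u_t)\nabla\ell(z_t)\\
  z_{t+1}&=f(z_t,u_t,r_t).
\end{align}
\end{subequations}
Here $f$ is a plant with differentiable steady-state map
$z_{\mathrm{ss}}:\R^n\to\R^m$, whose transposed Jacobian is
$\nabla z_{\mathrm{ss}}$. The input $u_t$ is the slow state, and it should
approach the set $U_\star$ of minimizers of $\Phi:=\ell\circ z_{\mathrm{ss}}$.
All norms in this section are Euclidean.

\begin{proposition}\label{prop:feedback}
Let $z_{\mathrm{ss}}$, $\nabla\ell$, and $\nabla\Phi$ be Lipschitz with positive
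constants $\Lf$, $L_\ell$, and $L$. Suppose that $\Phi$ is convex, that
$U_\star\neq\emptyset$, and that, for some $c_F\in(0,1)$ and $s\in(0,L]$,
\begin{align*}
  \E[\|f(z,u,r)-z_{\mathrm{ss}}(u)\|]\le c_F\|z-z_{\mathrm{ss}}(u)\|,\qquad
  \Phi(u)-\min\Phi\ge\frac s2\,d_S(u,U_\star)^2
\end{align*}
for all $u$ and $z$. Take $\gamma\in(0,2/L)$ and
$c_S:=1-\sqrt{1-\gamma s^2(2-\gamma L)/(4L)}$. Then~\eqref{eq:loop} converges
linearly, with $\Xf=U_\star$ and $\Zf(u)=\{z_{\mathrm{ss}}(u)\}$, whenever
\begin{align}\label{eq:feedback_bound}
  0<\delta<\min\left\{
  \frac{c_S(1-c_F)}{\gamma\Lf^2L_\ell\,(c_S+\gamma s/2)},\,1\right\}.
\end{align}
\end{proposition}

\begin{proof}
We identify the constants as in~\cite[Prop.~1]{source}.
Assumptions~\ref{ass:invariance}--\ref{ass:slow} hold with $X=\R^n$, $Z=\R^m$,
$\cR=-\gamma\nabla\Phi$, and $\LS=\gamma\Lf L_\ell$. By the Baillon--Haddad
theorem~\cite[Cor.~18.17]{bc}, the map $u\mapsto u-(2/L)\nabla\Phi(u)$ is
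nonexpansive when $\Phi$ is convex with $L$-Lipschitz gradient. This
is~\eqref{eq:nonexpansive} with $\alpha=\gamma L/2$. Convexity also gives
$\Phi(u)-\min\Phi\le\|\nabla\Phi(u)\|\,d_S(u,U_\star)$, so the growth condition
yields~\eqref{eq:subregular} with $\mu=2/(\gamma s)>1$. Now apply
Theorem~\ref{th:averaged}(i).
\end{proof}

The bound for convex costs in~\cite[Props.~1 and~2]{source} has $\gamma L$
where~\eqref{eq:feedback_bound} has $\gamma s/2$. For $\gamma=1/L$ we have
$c_S\le s^2/(4L^2)\le s/(2L)$. Hence, before both bounds are capped at $1$,
their ratio is
\begin{align*}
  \frac{c_S+1}{c_S+s/(2L)}\ge\frac Ls.
\end{align*}

\section{Conclusions}
\label{sec:conclusions}

We derived the four timescale separation results of~\cite{source} from one
estimate on a weighted sum of two distances. The estimate asks only that the
progress of a reduced step dominate both the current slow error and the length
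of the step. Contractive operators have this property, and so do averaged and
metrically subregular ones. For the latter, verifying it directly also enlarges
the bound on the timescale parameter.

\appendix

\subsection{Proof of Theorem~\ref{th:contractive}}
\label{app:main}

Assumptions~\ref{ass:lipschitz} and~\ref{ass:contractive} enter only through the
following property, with $\lambda=\LR$. For every $x\in X$ and every point
$\bar x\in\Xf$ nearest to $x$,
\begin{align}\label{eq:progress}
  \E[\ns{x+\cR(x,r)-\bar x}]\le\ns{x-\bar x}-c_S\,q,\qquad
  q:=\max\left\{\ns{x-\bar x},\ \tfrac1\lambda\E[\ns{\cR(x,r)}]\right\}.
\end{align}
It holds because Assumption~\ref{ass:lipschitz} and $\cR(\bar x,r)=0$ give
$q=\ns{x-\bar x}$, so that~\eqref{eq:progress} is the inequality in
Assumption~\ref{ass:contractive}.

Put $K:=\Lf\LS$ and, for a weight $w\in(0,c_S/\lambda)$, define
\begin{align*}
  a(x):=d_S(x,\Xf),\qquad
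  b(x,z):=\frac{d_F(z,\Zf(x))}{\Lf},\qquad
  V(x,z):=a(x)+w\,b(x,z).
\end{align*}
In~\eqref{eq:moving} and~\eqref{eq:slow}, take $\bar z=z'$ to be a point of
$\Zf(x)$ nearest to $z$. With the triangle inequality, this gives
\begin{align}\label{eq:nearest}
  b(x',z)\le b(x,z)+\ns{x'-x},\qquad
  \ns{\cS(x,z,r)-\cR(x,r)}\le K\,b(x,z)
\end{align}
for all $x,x'\in X$, $z\in Z$, and $r\in\cD$. In particular, $V$ is
$(1+w)$-Lipschitz in its first argument on $X$.

Fix $(x,z)\in X\times Z$ and let $(x_+,z_+)$ be its successor
under~\eqref{eq:system}. Abbreviating $a=a(x)$, $b=b(x,z)$, and $\cR=\cR(x,r)$,
we have
\begin{align}
  \E[V(x_+,z_+)]
  &\stackrel{\text{(a)}}{\le}
  \E[V(x+\delta\cR,z_+)]+(1+w)\delta Kb \notag\\
  &\stackrel{\text{(b)}}{\le}
  (a-\delta c_Sq)+w\,(c_Fb+\delta\lambda q)+(1+w)\delta Kb \notag\\
  &\stackrel{\text{(c)}}{\le}
  \big[1-\delta(c_S-w\lambda)\big]\,a+\big[c_F+\delta K(1+1/w)\big]\,wb.
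  \label{eq:chain}
\end{align}
Step (a) replaces the true step by the reduced one,
using~\eqref{eq:reduced_invariance} and~\eqref{eq:nearest}. Step (b)
applies~\eqref{eq:progress} and~\eqref{eq:fast} to the expectations of
\begin{align*}
  a(x+\delta\cR)\le(1-\delta)\ns{x-\bar x}+\delta\ns{x+\cR-\bar x},\qquad
  b(x+\delta\cR,z_+)\le b(x,z_+)+\delta\ns{\cR},
\end{align*}
which hold by convexity of the norm and by~\eqref{eq:nearest}. Step (c) uses
$q\ge a$ and $w\lambda<c_S$.

The first bracket in~\eqref{eq:chain} is less than $1$. The hypothesis
$\delta<\bar\delta(\lambda)$ says exactly that the second is less than $1$ at
$w=c_S/\lambda$, so it remains less than $1$ for a slightly smaller $w$. Fix
such a $w$, and let $\rho\in(0,1)$ be the larger bracket. Since $r_t$ is
independent of $(x_t,z_t)$, iterating~\eqref{eq:chain} gives
\begin{align*}
  \E[V(x_t,z_t)]\le\rho^t\,V(x_0,z_0).
\end{align*}
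As $V$ is the sum of the two distances with weights $1$ and $w/\Lf$, this
yields~\eqref{eq:goal} with $C=(\Lf+w)/\min\{\Lf,w\}$. \hfill$\blacksquare$

\begin{remark}[Explicit rate]
Write $\bar\delta=\bar\delta(\lambda)$. One admissible weight is
$w=(\delta/\bar\delta)\,c_S/\lambda$. Substituting it in~\eqref{eq:chain} and
using $\bar\delta K(1+\lambda/c_S)=1-c_F$, we obtain
\begin{align*}
  \rho=1-(\bar\delta-\delta)\min\{c_S\,\delta/\bar\delta,\ \Lf\LS\}.
\end{align*}
\end{remark}

\subsection{Proof of Lemma~\ref{lem:progress}}
\label{app:lemma}

Write $\cR=\cR(x,r)$ and set
\begin{align*}
  k:=\frac{1-\alpha}{\alpha},\qquad a:=\ns{x-\bar x},\qquad
  g:=\E[\ns{\cR}],\qquad h:=\E[\ns{x+\cR-\bar x}].
\end{align*}
Squaring~\eqref{eq:nonexpansive} with $x'=\bar x$ gives
$2\langle x-\bar x,\cR\rangle_S\le-\ns{\cR}^2/\alpha$, which is the standard
inequality $\ns{x+\cR-\bar x}^2+k\ns{\cR}^2\le a^2$. By Jensen's inequality
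and~\eqref{eq:subregular},
\begin{align}\label{eq:squares}
  h^2+kg^2\le a^2\le\mu^2g^2.
\end{align}
(If some $x\in X$ has $a>0$, this forces $k\le\mu^2$, as claimed
after~\eqref{eq:cS}.) The function $\sigma\mapsto\sigma-\sqrt{\sigma^2-kg^2}$ is
nonincreasing for $\sigma\ge\sqrt{k}\,g$, so the two inequalities
in~\eqref{eq:squares} give, in turn,
\begin{align*}
  a-h\ \ge\ a-\sqrt{a^2-kg^2}\ \ge\ \mu g-\sqrt{\mu^2g^2-kg^2}\ =\ c_S\,\mu g.
\end{align*}
This is the claim. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:averaged}}
\label{app:averaged}

By Appendix~\ref{app:main}, linear convergence for
$0<\delta<\min\{\bar\delta(\lambda),1\}$ follows from
Assumptions~\ref{ass:invariance}--\ref{ass:slow} and~\eqref{eq:progress}. With
$a$ and $g$ as in Appendix~\ref{app:lemma}, Lemma~\ref{lem:progress}
gives~\eqref{eq:progress} as soon as $q=\max\{a,g/\lambda\}\le\mu g$ for every
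$x\in X$.

For $\lambda=1/\mu$, this is~\eqref{eq:subregular}, which proves (i). Under
Assumption~\ref{ass:lipschitz} we have $g/\LR\le a\le\mu g$, so it also holds
for $\lambda=\LR$. At a point $x\in X\setminus\Xf$, the same two inequalities
give $g>0$ and $1/\mu\le\LR$, and hence $\bar\delta(\LR)\le\bar\delta(1/\mu)$.
This proves (ii). \hfill$\blacksquare$

\end{document}
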